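# What Min–Max Normalised Persistence Sees: Identifying a Density from Subsamples of One Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological client descriptors in federated learning are computed from subsamples of a fixed size, each rescaled coordinate-wise to the unit cube. The rescaling is meant to discard location and scale. We ask what else such a pipeline loses, and prove that the diagrams need lose nothing else. For every $d\ge2$ there is an $n_0(d)$ with the following property. For any single $n\ge n_0(d)$, the joint law of the degree-0 and degree-1 Vietoris–Rips diagrams of a min–max normalised $n$-point sample determines a smooth density with exponential tails, up to coordinate-wise affine maps and permutations of the coordinates. The normalisation is essential: without it no fixed size suffices, even if the whole distance matrix is observed. The tail exponent is sharp. The required size grows faster than any polynomial in $d$ and is at least 840 when $d=20$, which exposes an exact blind spot of the pTopoFL descriptor. The proof combines global rigidity with the observation that the kinks of the minimum and the maximum record the coordinate axes.

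## 1 Introduction

One-shot clustered federated learning groups clients by a summary of their data. In pTopoFL (Vomo-Donfack et al., 2026), a client with feature density $f$ on $\mathbb R^d$ draws subsamples of a fixed size $n$, applies the min–max normalisation $N$ to each, and averages a vectorisation of their persistence diagrams. Whatever the vectorisation, such an average estimates a functional of

$$\mathcal L_n(f):=\text{law of }(\mathrm{Dgm}_0,\mathrm{Dgm}_1)\bigl(N(X_1,\dots,X_n)\bigr),\qquad X_i\overset{\text{iid}}{\sim}f. \tag{1}$$

Its authors show experimentally that their descriptor responds to intrinsic dimension and to tails. We ask exactly which densities $\mathcal L_n$ can tell apart when $n$ is held fixed.

**Why the normalisation matters.** Normalising looks like a pure loss of information. However, a statistic of $n$ points that is invariant under a rotation of order greater than $n$ confuses some genuinely different densities. Raw diagrams are invariant under rotations of every order. Min–max normalisation keeps only a finite group of orthogonal symmetries, and so removes this obstruction for large $n$. It is not clear that one can profit from this, because the diagrams forget the axes again and retain only an unlabelled list of some distances.

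**Contributions.**

1. **Identifiability at one size** (Theorem 1). Above a threshold depending only on $d$, $\mathcal L_n$ is a complete invariant of smooth densities with exponential tails, modulo the evident symmetries. Nothing is assumed about the support.
2. **Three obstructions** (Theorem 2). The statement fails at every size without normalisation, and at every size for stretched-exponential tails. It also fails below a size that is superpolynomial in $d$.
3. **Consequences for federations** (Corollaries 7 and 8): an exact blind spot at the parameters of pTopoFL, and a private descriptor that is consistent at a fixed subsample size.

## 2 Background

### 2.1 Persistent homology

Write $\mathrm{Dgm}(x)=(\mathrm{Dgm}_0(x),\mathrm{Dgm}_1(x))$ for the Vietoris–Rips diagrams of a configuration $x\in(\mathbb R^d)^n$. We use the diameter convention and any coefficient field, discard bars of length zero, and do not truncate the filtration. If the pairwise distances of $x$ are distinct, its *critical graph* consists of the pairs whose distance is a birth or a death value in $\mathrm{Dgm}(x)$.

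### 2.2 Rigidity

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A graph is *globally rigid* if its edge lengths determine every generic realisation in $\mathbb R^d$ up to isometry.

A *stress* of a realisation $x$ is a weighting $\omega$ of the edges with $\sum_j\omega_{ij}(x_j-x_i)=0$ for all $i$. The *shared kernel* consists of the real functions $\phi$ on the vertices with $\sum_j\omega_{ij}(\phi_j-\phi_i)=0$ for all $i$ and all stresses. A realisation is *infinitesimally rigid* if only infinitesimal isometries preserve its edge lengths to first order.

We use three results, for $d\ge2$ and graphs on $n\ge d+2$ vertices.

- **(R1)** If $\Gamma$ is globally rigid and $x$ is generic, then any $n$-point configuration having all the edge lengths of $(\Gamma,x)$ among its distances is congruent to $x$ up to relabelling (Gortler et al., 2019, Thm. 1.5).
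- **(R2)** If a generic realisation has a shared kernel of dimension $d+1$, the graph is globally rigid (Connelly, 2005; Gortler et al., 2010, Thm. 4.4). One infinitesimally rigid realisation with this property is enough: near it the stress space varies continuously, so the dimension of the shared kernel cannot increase.
- **(R3)** Every $d(d+1)$-connected graph is globally rigid (Villányi, 2023, Thm. 1.2).

## 3 The framework

**Normalisation.** Let $w_a(x)=\max_ix_{i,a}-\min_ix_{i,a}$ be the width of $x$ in coordinate $a$, and let $V(x)=\prod_aw_a(x)$. When $V(x)>0$,
$$N(x)_{i,a}=\frac{x_{i,a}-\min_jx_{j,a}}{w_a(x)}.$$

**Types.** Let $\mathcal P$ be the group of the $2^dd!$ signed permutation matrices. Let $\mathcal G$ be the group of maps $x\mapsto DPx+b$, with $D$ positive diagonal and $P\in\mathcal P$. Two densities have the same *type* if an element of $\mathcal G$ pushes one forward to the other. Since $N(DPx+b)$ is congruent to $N(x)$, the law $\mathcal L_n(f)$ depends only on the type of $f$.

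**Densities.** For $\gamma>0$, let $\mathcal E_\gamma$ be the class of $C^d$ probability densities whose derivatives of order at most $d$ are $O(e^{-c|x|^\gamma})$ for some $c>0$. The class $\mathcal E_1$ contains all finite mixtures of nondegenerate Gaussians and all compactly supported $C^d$ densities.

## 4 Theory

All proofs are given in Appendix A. Throughout, $d\ge2$.

### 4.1 One subsample size suffices

**Theorem 1 (Identifiability).** *There is an integer $n_0(d)$ such that, for every $n\ge n_0(d)$ and all $f,g\in\mathcal E_1$,*
$$\mathcal L_n(f)=\mathcal L_n(g)\iff f\text{ and }g\text{ have the same type}.$$

The threshold does not depend on the densities or on their decay constants.

### 4.2 When does identification fail?

**Theorem 2 (Obstructions).** *Fix $n\ge2$. In each case below there are densities $f,g$, not related by any affine map, under which every statistic of the stated kind, computed from at most $n$ independent points, has the same law.*

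- **(a)** *Statistics invariant under $O(d)$, with $f,g\in\mathcal E_2$.*
- **(b)** *Statistics invariant under $\mathcal P$, with $f,g\in\mathcal E_2$, provided that $\mathcal P$ has an element of order greater than $n$.*
- **(c)** *Translation-invariant statistics, with $f,g\in\mathcal E_\gamma$ for any prescribed $\gamma<1$.*

Part (a) covers all functions of the distance matrix of the raw or whitened sample. Thus two diagrams of a normalised sample identify densities that the full distance matrix of a raw sample of the same size does not.

Parts (b) and (c) apply to $\mathcal L_n$. By (c), a fixed size suffices on $\mathcal E_\gamma$ if and only if $\gamma\ge1$. By (b) and Landau's (1903) estimate for the largest order of a permutation,
$$n_0(d)\ge\exp\bigl((1+o(1))\sqrt{d\log d}\bigr).$$

### 4.3 How the density is recovered

Let $\mathcal U_n$ be the set of configurations having a neighbourhood in which every configuration with distinct distances has a globally rigid critical graph. This set is open, and invariant under similarities and relabelling. By (R1), its generic members are determined by their diagrams.

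Fix weights $m_1,\dots,m_K$ with sum $n$. For $y\in(\mathbb R^d)^K$ and $\xi=(\xi_{ij})_{i\le K,\,1\le j<m_i}$, let $[y,\xi]$ be the $n$-point configuration formed by the points $y_i$ and $y_i+\xi_{ij}$. Call $y$ *regular* if its distances are distinct and $y_1,\dots,y_{d+1}$ are affinely independent.

The first step replaces every point by a tiny cluster, of prescribed size, so that the result lies in $\mathcal U_n$.

**Proposition 3 (Rigid thickening).** *There is an $m_0=m_0(d)$ with the following property. Let $K\ge d+1$ and let all $m_i\ge m_0$. Every regular $y^0$ has an isometry-invariant open neighbourhood $O$ and smooth maps $\xi_\epsilon:O\to(\mathbb R^d)^{n-K}$, for small $\epsilon>0$, such that*
$$[y,\xi_\epsilon(y)]\in\mathcal U_n,\qquad \xi_\epsilon(Ry+b)=R\,\xi_\epsilon(y)\ \text{ for }R\in O(d),\qquad\|\xi_\epsilon\|_{C^1(O)}\to0 .$$

Shrinking the clusters turns $f$ into a power of $f$. Define
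$$J_f(\varphi)=\int\varphi(N(y))\,V(y)^{n-K}\prod_{i=1}^Kf(y_i)^{m_i}\,dy. \tag{2}$$

**Proposition 4 (Collapse).** *Let $f,g\in\mathcal E_1$ satisfy $\mathcal L_n(f)=\mathcal L_n(g)$. For weights as in Proposition 3, $J_f(\varphi)=J_g(\varphi)$ for every bounded Borel isometry-invariant $\varphi$.*

These test functions do not see the coordinate axes. The next step reduces the required invariance from $O(d)$ to $\mathcal P$.

**Proposition 5 (Recovering the axes).** *Let $m=2^dm_0$, $k\ge d+1$ and $n\ge km+m_0$. Let $f,g\in\mathcal E_1$ satisfy $\mathcal L_n(f)=\mathcal L_n(g)$. For the $k$ weights $(m,\dots,m,n-(k-1)m)$, we have $J_f(\varphi)=J_g(\varphi)$ for every bounded Borel $\varphi$ invariant under translations and $\mathcal P$.*

The last step is a multivariate form of the classical reconstruction of a location–scale type.

**Proposition 6 (Recovering the type).** *Let $h,h'$ be densities bounded by $Ce^{-c|x|}$, and let $k_0=18|\mathcal P|$. If every bounded $\mathcal G$-invariant statistic of $k_0$ independent points has the same mean under $h$ and $h'$, then they have the same type.*

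### 4.4 Consequences for client descriptors

**Corollary 7 (A blind spot).** *For $d=20$ we have $n_0\ge840$. Moreover, there are two smooth densities with Gaussian tails, not related by any affine map, for which the pTopoFL descriptor (five subsamples of 80 independent records) has exactly the same law.*

For a positive counterpart, enumerate a countable algebra $A_1,A_2,\dots$ that generates the Borel sets of diagrams. Let client $k$ split its $n_k$ independent records into $b_k=\lfloor n_k/n\rfloor$ disjoint subsamples. It releases the frequencies with which their normalised diagrams fall in $A_1,\dots,A_M$, each with independent Laplace noise of scale $M/(\varepsilon b_k)$.

**Corollary 8 (A consistent private descriptor).** *Fix $n\ge n_0(d)$, $\varepsilon>0$ and finitely many clients with densities in $\mathcal E_1$. The release is $\varepsilon$-differentially private at record level. For every sufficiently large fixed $M$, average linkage cut at the number of types returns the partition into types with probability tending to one as $\min_kn_k\to\infty$.*

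### 4.5 What the theorems do not say

- Theorem 1 concerns the whole law of the untruncated diagrams. It does not make the 46-dimensional vectorisation of pTopoFL injective.
- It gives no rate. The proof uses very rare configurations, and $n_0(d)$ comes from a compactness argument.

## 5 Related work

**Diagrams of subsamples.** Blumberg et al. (2014) introduced the laws of diagrams of $n$-point samples. Gómez and Mémoli (2024) showed that the associated invariants separate particular spaces, and Bleher et al. (2026) bound the cost of estimating these laws. Gromov's (2007) reconstruction theorem uses full distance matrices of all sizes, while Solomon et al. (2022) use diagrams indexed by labelled subsets. Vishwanath et al. (2020) exhibit distributions with identical large-sample topological summaries. Grande and Schaub (2023) extract extra information by varying the metric deliberately. We know of no earlier theorem identifying a nonparametric class of densities from unlabelled diagrams at one fixed sample size.

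**Inverse problems and rigidity.** The closest geometric result is due to Beers et al. (2024). They introduced the critical graph and used (R1) to show that a generic cloud is determined by its barcodes when that graph is globally rigid. Proposition 3 constructs such clouds, in degrees 0 and 1, around almost any configuration and with cluster sizes independent of it. Our bracing argument follows Bolker and Crapo (1979). The link between empty lunes and Rips persistence appears in Koyama et al. (2023).

**Invariant statistics.** Recovering a one-dimensional type from a labelled invariant statistic goes back to Prokhorov (1965); see also Kagan et al. (1973) and Zinger and Kagan (1977). Proposition 6 adapts their characteristic-function method. The constructions in Theorem 2 adapt known devices: cyclic symmetry (Bandeira et al., 2023) and band-limited functions (Jaming and Kolountzakis, 2003). Corollary 8 uses subsample-and-aggregate (Nissim et al., 2007).

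## 6 Discussion and limitations

The preprocessing step decides whether a fixed subsample size can be enough. Min–max normalisation succeeds because its orthogonal symmetry group is finite and because it is not differentiable at ties.

**Limitations.**

1. *Size.* The growth of the smallest valid $n_0(d)$ is open.
2. *Regularity.* Discrete features and Student tails are not covered. Theorem 2(c) excludes a general heavy-tailed statement, but not results for particular families.
3. *Other pipelines.* We do not know whether $\mathrm{Dgm}_0$ alone suffices, or whether standardisation can replace min–max scaling.

## 7 Conclusion

At one sufficiently large subsample size, min–max normalised diagrams in degrees 0 and 1 determine every density in $\mathcal E_1$ up to type. Dropping the normalisation, weakening the tail exponent or keeping the size polynomial in the dimension each makes this false.

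## Appendix A: Proofs

### A.1 Auxiliary lemmas

For $K$ points, let $\mathcal C=\{z\in(\mathbb R^d)^K:z_K=0\}$ and $\Sigma=\{z\in\mathcal C:w_a(z)=1\ \forall a\}$. The space $\mathcal C$ is a product of $d$ copies of $\mathbb R^{K-1}$, and $w_a$ is a norm on the $a$-th copy. Polar coordinates give a finite $\mathcal P$-invariant measure $\sigma$ on $\Sigma$ with

$$\int F(y)\,dy=\int_\Sigma\int_{\mathbb R_+^d}\int_{\mathbb R^d}F(Dz+b)\,(\det D)^{K-2}\,db\,dD\,d\sigma(z). \tag{3}$$

Normalised configurations are not generic, so we need the following lemma.

**Lemma 9 (Null sets).** *If a Borel set $Z$ of configurations is null and similarity-invariant, then $N^{-1}(Z)$ is null.*

*Proof.* By (3), it suffices to show that $\sigma(Z\cap\Sigma)=0$. Restrict to an open face of $\Sigma$, on which coordinate $a$ is maximal at a fixed index $i_a$ and minimal at a fixed index $j_a$. Put $v_a=z_{i_a}-z_{j_a}$.

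The map $(t,R,z)\mapsto tRz$ from $\mathbb R_+\times O(d)\times\text{face}$ to $\mathcal C$ is a submersion whenever
$$(\tau,\Omega)\mapsto(\tau+e_a\cdot\Omega v_a)_{a\le d},\qquad\tau\in\mathbb R,\ \Omega\text{ skew},$$
is onto $\mathbb R^d$. A vector $\lambda$ annihilating its range satisfies $\sum_a\lambda_a=0$ and $\lambda_1v_{1,b}=\lambda_bv_{b,1}$. Almost everywhere all $v_{b,1}\ne0$, and then $\lambda=0$ provided that
$$1+\sum_{b\ge2}v_{1,b}/v_{b,1}\ne0.$$

If all the pairs $\{i_b,j_b\}$ coincide, this expression equals $d$. Otherwise some $v_{1,b}$ is a nonconstant affine function of the $b$-th coordinates, on which no other term depends. So the map is a submersion almost everywhere. The preimage of $Z$ is therefore null, and it equals $\mathbb R_+\times O(d)\times(Z\cap\text{face})$. ∎

**Lemma 10 (Transfer).** *If $\mathcal L_n(f)=\mathcal L_n(g)$, then $\mathbb E_f\varphi(N(X))=\mathbb E_g\varphi(N(X))$ for every bounded Borel isometry-invariant $\varphi$ that vanishes outside $\mathcal U_n$.*

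*Proof.* By exchangeability we may take $\varphi$ symmetric. Let $\mathcal I$ be the set of configurations determined by their diagrams up to isometry and relabelling. It is semialgebraic and similarity-invariant, and by (R1) it contains the generic points of $\mathcal U_n$. By Lemma 9 we may replace $\varphi$ by $\varphi1_{\mathcal I}$. This Borel function is constant on the fibres of $\mathrm{Dgm}$, so it is a measurable function of the diagrams. ∎

**Lemma 11 (Empty lunes).** *Suppose that $x$ has distinct distances and that no point is closer than $|x_i-x_j|$ to both $x_i$ and $x_j$. Then $ij$ is critical.*

*Proof.* The edge enters alone and lies in no triangle at that scale. It either merges two components or creates a class in $H_1$. ∎

### A.2 Proof of Proposition 3

We build a rigid block, join blocks along a tree, and use chains of blocks to reach arbitrary directions.

**A braced grid.** Take $s\ge3^{d+2}d^2$ not divisible by 3, and let $B=\{0,\dots,s\}^d$. An *$(a,b)$-square* is a unit square of $B$ parallel to $e_a$ and $e_b$. An *$(a,b)$-plane* is a section of $B$ in these directions.

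To the triples $(\ell,b,c)$ with $\ell\in\{2,3\}$ and $2\le b<c\le d$, assign distinct even numbers $j\in[0,2d^2)$. *Mark* the $(b,c)$-square with lowest corner $x$ if $x_1=\ell$ and
$$\lambda(x):=\sum_{a\ge2}3^{a-2}x_a\equiv3^dj\ \text{ or }\ 3^d(j+1)\pmod s .$$
The marked squares have two properties.

- **(M1)** *Their projections along $e_1$ are vertex-disjoint.* If two projections meet, the lowest corners differ by at most 1 in each coordinate $a\ge2$, so $|\lambda(x)-\lambda(x')|<3^d$. The residues then agree, hence so do the triples, and $\lambda(x)=\lambda(x')$. Uniqueness of balanced ternary expansions gives $x=x'$.
- **(M2)** *In each $(b,c)$-plane with $x_1\in\{2,3\}$, the marked squares, viewed as edges between the $s$ rows and the $s$ columns, form one cycle of length $2s$.* Each residue gives a perfect matching, and the two matchings differ by a shift that is invertible modulo $s$.

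**Lemma 12 (Braced grid).** *Let $\Gamma$ be a graph on $B$ containing all grid edges, a diagonal of each $(1,b)$-square and a diagonal of each marked square. Suppose that in every $(1,b)$-square containing a corner of $B$, the diagonal passes through that corner. Then $\Gamma$ is globally rigid.*

*Proof.* We check (R2) at the lattice position.

*Infinitesimal rigidity.* Let $v$ be an infinitesimal motion, and let $\Delta_a$ denote forward differences. The grid edges give $\Delta_av_a=0$, so $v_a$ does not depend on $x_a$. Either diagonal of an $(a,b)$-square then forces
$$S_{ab}:=\Delta_av_b+\Delta_bv_a=0$$
on that square.

On a $(b,c)$-plane, $S_{bc}$ is a function of $x_b$ plus a function of $x_c$. By (M2), it therefore vanishes whenever $x_1\in\{2,3\}$. Since $S_{1b}=0$ everywhere, $\Delta_1^2v_b=-\Delta_b\Delta_1v_1=0$. So $v$ is affine in $x_1$, and all $S_{bc}$ vanish everywhere.

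Now $\Delta_a\Delta_bv_c$ is symmetric in $(a,b)$ and antisymmetric in $(b,c)$, hence zero. Thus $v$ is affine with skew linear part.

*Shared kernel.* Let $\phi$ lie in the shared kernel. Each $(1,b)$-plane is triangulated. The wheel around an interior vertex of degree $r$ has $2r$ edges on $r+1$ coplanar vertices. Its rigidity matrix has rank at most $2r-1$, so it carries a nonzero stress.

At a rim vertex, the spoke is not parallel to either rim edge. A zero rim coefficient would therefore propagate around the wheel and annihilate the stress. So all rim coefficients are nonzero, and equilibrium determines $\phi$ on the wheel from its values on one triangle. Hence $\phi$ is affine on each wheel.

Wheels with adjacent centres share a triangle. So $\phi$ is affine on each $(1,b)$-plane, except possibly at corners of that plane which are not corners of $B$. Every line parallel to $e_1$ avoids these exceptions in some $(1,b)$-plane: either one of its coordinates $x_b$ is not extreme, or both its ends are corners of $B$. Thus $\phi$ is affine on all such lines, and there are no exceptions. It follows that
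$$\phi=\kappa_1x_1+\tilde\phi(x_2,\dots,x_d),$$
with $\tilde\phi$ affine in each variable.

On a $(b,c)$-plane with $x_1=2$, $\phi$ is an affine function plus $\kappa x_bx_c$. The grid edges and the marked diagonals of this plane number $2(s+1)^2-2$, so they carry a nonzero stress. The grid edges alone carry none, so some diagonal has a coefficient $\omega\ne0$.

By (M1), an endpoint $z$ of this diagonal meets no other marked diagonal. Write $\phi$ as an affine function plus $\kappa(x_b-z_b)(x_c-z_c)$. Equilibrium at $z$ gives $\kappa\omega=0$. All mixed differences of $\tilde\phi$ therefore vanish, and $\phi$ is affine. ∎

Put $p=d(d+1)$.

**Lemma 13 (Blocks).** *There are two configurations, called blocks, which have coprime cardinalities, lie in the corresponding sets $\mathcal U$, and have the following property. For each $e=\pm e_a$ with $a\in\{1,2\}$, the maximisers of $e\cdot x$ on a block are $p$ points in arithmetic progression, with a nonzero step $t_a\perp e_a$. The step depends neither on the sign nor on the block. The four sets of maximisers are disjoint.*

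We call these four sets *ports*, and their points *pins*.

*Proof.* Take $s\equiv1\pmod3$, and use the boxes of sides $s$ and $s+1$. Perturb each box in three steps, with the same $1\gg\delta_1\gg\delta_2\gg\delta_3>0$.

1. Multiply the first coordinate by $1-\delta_1$.
2. In every marked square, move the two ends of one diagonal towards each other by $\delta_2$ each. Move each corner of the box inwards along $e_1$ by $\delta_2$.
3. For $a\in\{1,2\}$, take the vertices with $x_a$ extreme, $x_{3-a}\in\{4,\dots,p+3\}$ and all other coordinates equal to 1. Move them outwards along $e_a$ by $\delta_3$.

Step 3 creates the ports. Now consider any configuration with distinct distances that is sufficiently close to the result. The grid edges enter the filtration first and are critical by Lemma 11. The diagonals enter next, before all other edges.

By Step 1, the $(1,b)$-diagonals precede the other diagonals. Among the latter, the shortened marked diagonals come first. Indeed, they lose $2\delta_2$ in Step 2, whereas any other loses at most $\delta_2$, because distinct diagonals at a vertex make an angle of at least $60^\circ$. At a corner of the box, the shorter diagonal of each $(1,b)$-square passes through the corner.

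While the diagonals enter, every triangle is either half a square or consists of three diagonals. In the second case its vertices have a common grid neighbour, so its boundary is a sum of boundaries of half-squares. Thus $H_1$ is the cycle space of the grid, modulo the boundaries of the squares that have received a diagonal.

The boundaries of the $(1,b)$-squares and the marked squares are linearly independent. To see this, project a linear relation along $e_1$; by (M1), the marked squares have zero coefficients. In the remaining relation, a square with largest $x_1$ would have an edge belonging to no other square.

Hence the first diagonal of each of these squares kills a class and is critical. Lemma 12 applies. ∎

Translate each block so that one of its non-pin points is the origin.

An *$\eta$-skeleton* is a finite set of distinct points $z_j$, called *beads*, with frames $R_j\in SO(d)$ and a spanning tree. Each edge $jl$ of the tree must satisfy two open conditions.

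- **(S1)** Every other bead $z$ has $\max(|z-z_j|,|z-z_l|)>|z_j-z_l|$.
- **(S2)** $\|R_j-R_l\|<\eta$, and for some $e\in\{\pm e_1,\pm e_2\}$ the unit vector from $z_j$ to $z_l$ is at distance less than $\eta$ from both $R_je$ and $R_le$.

By (S1), two edges at a bead make an angle greater than $60^\circ$.

**Lemma 14 (Joining blocks).** *There is an $\eta=\eta(d)>0$ with the following property. Given an $\eta$-skeleton and a block $Q_j$ for each bead, the union of the sets $z_j+\rho R_jQ_j$ lies in $\mathcal U$ for all small $\rho$, after an adjustment of the pins. With the frames fixed, the offsets of all points from their beads are smooth functions of the bead positions. They tend to zero in $C^1$ as $\rho\to0$, locally uniformly.*

*Proof.* Consider an edge $jl$, with $e=\pm e_a$ as in (S2). Let $q$ be the first pin of port $e$ in block $j$, and let $q'$ be the first pin of port $-e$ in block $l$. Let $u$ be the unit vector from $q$ to $q'$, and let $t$ be the projection of $R_jt_a$ onto $u^\perp$. Move the pins of these two ports to
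$$q+i\rho t\quad\text{and}\quad q'+i\rho t,\qquad0\le i<p.$$

For small $\rho$, each pin moves by $O(\eta\rho)$, with a constant depending only on $d$. For small $\eta$, different edges at a bead use different ports. The assertions on smoothness follow from the formula.

Fix $\eta$ so small that each adjusted block stays in $\mathcal U$, and that the adjusted pins are exactly the maximisers of $u\cdot x$ in block $j$ and the minimisers in block $l$.

The $p$ bars joining corresponding pins are parallel to $u$ and have length $|q-q'|$. Any other point of either block is strictly farther than this from the opposite end of a bar. Points of the remaining blocks are excluded from the closed lune by (S1). By Lemma 11, the bars are critical in every nearby configuration with distinct distances. The critical edges of each block also remain critical, because at small scales the Rips complex is a disjoint union.

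Each block's critical graph is globally rigid, so completing it to a clique does not affect global rigidity of the union. The completed graph is $p$-connected, and (R3) applies. ∎

Fix this $\eta$.

**Lemma 15 (Chains).** *There is a $\nu_0=\nu_0(d)$ with the following property. Let $\varsigma=\pm1$ and $R_1,\dots,R_r\in SO(d)$, and suppose that the vectors $u_i=\varsigma R_ie_1$ make mutual angles of at least $60^\circ$. For every $\nu\ge\nu_0$ there is an $\eta$-skeleton with $\nu$ beads in which each $u_i$ is a bead with frame $R_i$ and is the only bead maximising $u_i\cdot z$.*

*Proof.* For $d\ge3$, take a smooth embedded unit-speed arc $c$ on the unit sphere that passes, away from its ends, through each $u_i$ with tangent $R_ie_2$. Since $SO(d-2)$ is connected, there is a continuous frame $R$ along $c$ with $Re_1=\varsigma c$ and $Re_2=c'$ that equals $R_i$ at $u_i$. For $d=2$, take an arc of the circle and the frame determined by $Re_1=\varsigma c$.

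Use as beads a fine subdivision of the arc containing the $u_i$, and join consecutive beads. Uniform continuity gives (S2). Condition (S1) holds because the distance from a point of the arc increases along the arc on either side, within a uniform neighbourhood, and is bounded below outside it. The maximiser property holds because the beads lie on the sphere.

For nearby data, move the beads $u_i$ and their frames accordingly; the conditions persist. The number $r$ is bounded in terms of $d$, and the admissible data form a compact set. So at most some $\nu_0(d)$ beads are ever needed.

To add one bead, prolong the path at an end by a very short collinear edge, keeping the same frame. This preserves all the conditions and can be repeated. ∎

**Assembly.** The block sizes are coprime. So there is an $m_0$ such that every integer $m\ge m_0$ is a sum of at least $\nu_0$ block sizes.

The minimum spanning tree of $y^0$ satisfies (S1). Colour its vertices alternately with signs $\varsigma_i$. For each edge $il$ with $\varsigma_i=1$, choose a frame whose first vector points from $y_i^0$ to $y_l^0$, and use it at both ends.

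At vertex $i$, Lemma 15 gives a skeleton $C_i$ whose distinguished beads point towards the neighbours of $i$. Choose its number of beads, and their blocks, so that the total size is $m_i$. Translate $C_i$ so that one bead is the origin.

Form the beads $y_i+\epsilon C_i$. For each edge of the spanning tree, join the two distinguished beads that face each other. For $y$ in a small closed ball around $y^0$ and small $\epsilon$, the result is an $\eta$-skeleton. Indeed, a long edge satisfies (S2) by the choice of frames. It satisfies (S1) by the unique-maximiser property and by (S1) for $y^0$. The short edges inherit both conditions.

Apply Lemma 14 with $\rho=\rho(\epsilon)$ sufficiently small. The resulting configuration contains each $y_i$ and has the form $[y,\xi_\epsilon(y)]$, with $\xi_\epsilon\to0$ in $C^1$.

Finally, let $T(y)$ be the Gram–Schmidt frame of $y_2-y_1,\dots,y_{d+1}-y_1$, and put $R(y)=T(y)T(y^0)^{-1}$. The map
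$$y\mapsto R(y)\,\xi_\epsilon\bigl(R(y)^{-1}(y-y_1)+y_1^0\bigr)$$
is equivariant and has all the required properties on an invariant neighbourhood of $y^0$. ∎

### A.3 Proof of Proposition 4

*Test functions.* Let $\varphi$ be continuous and isometry-invariant, with support contained in a neighbourhood $O$ from Proposition 3 and compact modulo isometries. Choose $r_\epsilon\to0$ such that $[y,\xi]\in\mathcal U_n$ whenever $y\in\operatorname{supp}\varphi$ and $|\xi-\xi_\epsilon(y)|\le r_\epsilon$. Let $\psi_\epsilon$ be the uniform probability density on the centred ball of radius $r_\epsilon$. Lemma 10 applies to
$$\varphi_\epsilon([y,\xi])=\varphi(y)\,\psi_\epsilon(\xi-\xi_\epsilon(y)).$$
We show that $\mathbb E_f\varphi_\epsilon(N(X))\to J_f(\varphi)$.

*Change of variables.* Write $X=[y,D\zeta]$ with $D=\operatorname{diag}w(y)$, so that $dX=V(y)^{n-K}dy\,d\zeta$. Put $\bar y=N(y)$ and $E=E(\zeta)=\operatorname{diag}w([\bar y,\zeta])$. Up to translation,
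$$N(X)=[E^{-1}\bar y,\,E^{-1}\zeta].$$
Here $E(0)=I$, $E\ge I$, and the entries of $E$ are 2-Lipschitz in $\zeta$.

Let $\tau_\epsilon=r_\epsilon+\sup|\xi_\epsilon|$. Where the integrand is nonzero, $|E^{-1}\zeta|\le\tau_\epsilon$. Hence $E_{aa}\le1+2\tau_\epsilon E_{aa}$, and so $|\zeta|\le2\tau_\epsilon$ for small $\epsilon$. In particular, only those $\bar y$ within $O(\tau_\epsilon)$ of $\operatorname{supp}\varphi$ contribute.

For such $\bar y$, consider on the ball $|\zeta|\le3\tau_\epsilon$ the map
$$T_\epsilon(\zeta)=E^{-1}\zeta-\xi_\epsilon(E^{-1}\bar y).$$
It differs from the identity by a map with Lipschitz constant $o(1)$, uniformly in $\bar y$. It is therefore injective, its Jacobian is $1+o(1)$, and its image covers the support of $\psi_\epsilon$. Thus $\int\psi_\epsilon(T_\epsilon\zeta)\,d\zeta\to1$ uniformly.

*Limit.* By continuity, the integral over $\zeta$ converges to the integrand of (2). It is bounded by a constant times $V(y)^{n-K}\prod_if(y_i)$, which is integrable. Dominated convergence gives $J_f(\varphi)=J_g(\varphi)$.

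So $J_f$ and $J_g$ define finite measures on the space of configurations modulo isometries, and they agree near every regular configuration. By Lemma 9, neither charges the remaining configurations. Hence they are equal. ∎

### A.4 Proof of Proposition 5

Apply Proposition 4 with $K=2^dk+1$. Give weight $m_0$ to the first $K-1$ points and weight $n-km\ge m_0$ to the last. Put
$$H(y)=\prod_if(y_i)^{m_i}-\prod_ig(y_i)^{m_i},\qquad
\Psi(z)=\sum_{P\in\mathcal P}\iint H(DPz+b)\,(\det D)^{n-2}\,db\,dD .$$

Locally uniformly on $\{V>0\}$ we have $\sum_i|DPz_i+b|\ge c(|b|+\|D\|)$. So we may differentiate under the integral, and $\Psi$ is $C^d$ there. It is $\mathcal P$-invariant and symmetric in its first $K-1$ points. By (3),

$$\int_\Sigma\varphi\Psi\,d\sigma=0\quad\text{for every bounded Borel }O(d)\text{-invariant }\varphi\text{ on }\mathcal C. \tag{4}$$

*A pointwise identity.* Let $x\in\mathcal C$ affinely span $\mathbb R^d$. Its width function
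$$w_x(\theta)=\max_i\theta\cdot x_i-\min_i\theta\cdot x_i$$
is a norm on $\mathbb R^d$. Let $\alpha$ be smooth and compactly supported on the positive definite matrices. For unit vectors $\theta_1,\dots,\theta_d$ and $t\in\mathbb R_+^d$, let $A$ be the matrix with rows $\theta_a/t_a$, and set
$$F(\theta,t,x)=\alpha(A^\top A)\,\Psi(Ax)\prod_at_a^{-d}.$$
This function is $C^d$, with the value zero when $A$ is singular. We claim that

$$I(x):=\int_{(S^{d-1})^d}F\bigl(\theta,(w_x(\theta_a))_a,x\bigr)\,d\theta=0. \tag{5}$$

Take $\beta$ continuous and compactly supported among the spanning configurations. In (4), use the continuous $O(d)$-invariant function
$$\varphi(z)=\int\alpha(A^\top A)\,\beta(A^{-1}z)\,|\det A|^{1-K}\,dA .$$

The left side of (4) is the limit, as $\tau\downarrow0$, of $\tau^{-d}\int\varphi\Psi\,dz$ over the set $\{w(z)\in[1,1+\tau]^d\}$. Substitute $z=Ax$. The width $w_a(Ax)$ is the $w_x$-norm of the $a$-th row of $A$. Polar coordinates in each row therefore show that the limit is $\int\beta(x)I(x)\,dx$. Since $I$ is continuous and $\beta$ is arbitrary, (5) follows.

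*Extracting the kinks.* Fix a spanning configuration $y$ of $k$ points, with $y_k=0$ and unit widths. Fix also $u_1,\dots,u_d\in\mathbb R^d$. Let $x(\epsilon)\in\mathcal C$ consist of the $2^dk$ points
$$y_i\pm\epsilon_1u_1\pm\dots\pm\epsilon_du_d,$$
followed by the origin. Widths add under Minkowski sums, so
$$w_{x(\epsilon)}(\theta)=w_y(\theta)+2\sum_j|\epsilon_j|\,|\theta\cdot u_j| .$$

Define
$$G(s,\epsilon)=\int F\Bigl(\theta,\bigl(w_y(\theta_a)+2\textstyle\sum_js_j|\theta_a\cdot u_j|\bigr)_a,\ x(\epsilon)\Bigr)\,d\theta .$$
This function is $C^d$ near zero. It is even in each $\epsilon_j$, because changing that sign only permutes the first $K-1$ points.

By (5), $G(\epsilon,\epsilon)=0$ when all $\epsilon_j\ge0$. Hence $\prod_j(\partial_{s_j}+\partial_{\epsilon_j})G(0,0)=0$. By evenness, every term containing some $\partial_{\epsilon_j}$ vanishes. The remaining term gives

$$\sum_{a_1,\dots,a_d}\int\prod_j|\theta_{a_j}\cdot u_j|\ \bigl(\partial_{t_{a_1}}\cdots\partial_{t_{a_d}}F\bigr)\bigl(\theta,(w_y(\theta_a))_a,x(0)\bigr)\,d\theta=0. \tag{6}$$

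*Localising at the axes.* The functions $\theta\mapsto|\theta\cdot u|$ span a dense subspace of the even continuous functions on the sphere. This is the injectivity of the cosine transform (Groemer, 1996, Ch. 3). In (6) we may therefore replace the $j$-th factor by any even continuous function of $\theta_{a_j}$.

Choose approximate identities concentrated at $\pm e_j$, with disjoint supports for different $j$. Terms with a repeated index $a_j$ vanish. In the other terms, the matrix with rows $\theta_a$ tends to a signed permutation. Since $w_y(\pm e_j)=1$, the limit is
$$\sum_{P\in\mathcal P}\bigl(\partial_{t_1}\cdots\partial_{t_d}F\bigr)(P,\mathbf 1,x(0))=0 .$$

Now choose $\alpha(M)=\prod_a(M_{aa}-1)$ near the identity. At $\theta=P$ we have $\alpha(A^\top A)=\prod_a(t_a^{-2}-1)$. So each summand equals $(-2)^d\Psi(x(0))$, and therefore $\Psi(x(0))=0$.

In $x(0)$, each $y_i$ with $i<k$ has total weight $m$, and $y_k$ has total weight $n-(k-1)m$. Multiply the identity $\Psi(x(0))=0$ by $\varphi(y)$, for $\varphi$ as in the proposition. Integrating over $y$ and applying (3) with $k$ points gives $J_f(\varphi)=J_g(\varphi)$. ∎

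### A.5 Proofs of Proposition 6 and Theorem 1

We use the following classical fact twice.

**(∗)** *If real-analytic characteristic functions $\chi,\chi'$ on $\mathbb R^d$ give the same function $\chi(s)\chi(s')\chi(-s-s')$, then $\chi'(s)=e^{ic\cdot s}\chi(s)$ for some $c\in\mathbb R^d$.*

Indeed, near zero the ratio $\chi'/\chi$ is continuous, unimodular and multiplicative, so it is a character. Analyticity extends the identity to all $s$.

*Removing the finite group.* Let $\lambda_P$ and $\lambda'_P$ be the laws of a normalised nine-point sample from $P_\#h$ and $P_\#h'$. Splitting the sample into $L=2|\mathcal P|$ groups of nine gives
$$\sum_P\lambda_P^{\otimes L}=\sum_P\lambda_P'^{\otimes L}.$$

Suppose that $\lambda'_I$ differs from every $\lambda_P$. Choose bounded real functions $u_P$ with $\lambda_P(u_P)=0\ne\lambda'_I(u_P)$. The function $\bigotimes_P(u_P\otimes u_P)$ has integral zero on the left and positive integral on the right, a contradiction. After applying an element of $\mathcal P$ to $h$, we may thus assume that $\lambda_I=\lambda'_I$.

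*Removing scale.* For a triple of independent points, put
$$Z=(Y_2-Y_1,\,Y_3-Y_1),\qquad\Lambda_a=\log|Z_{1,a}|,\qquad W_{j,a}=Z_{j,a}/|Z_{1,a}| .$$
The marginals of $h$ are bounded and decay exponentially, so $\Lambda$ has a small exponential moment. Its characteristic function $\chi$ is therefore real-analytic. The same holds for $h'$.

For three independent triples, the law of $(W^1,\Lambda^1-\Lambda^3,\Lambda^2-\Lambda^3)$ is determined by $\lambda_I$. By (∗), we may rescale the coordinates of $h'$ so that $\chi'=\chi$.

For every bounded $u$, the quantity $\mathbb E[u(W)e^{is\cdot\Lambda}]\,\chi(-s)$ is the same under both densities. Since $\chi$ is nonzero on a dense set, the laws of $(W,\Lambda)$ agree. Hence the laws of $Z$ agree.

*Removing location.* The characteristic function of $Z$ is $\hat h(s)\hat h(s')\hat h(-s-s')$. Exponential decay makes $\hat h$ and $\hat h'$ real-analytic. By (∗), $h'$ is a translate of $h$. This proves Proposition 6. ∎

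*Proof of Theorem 1.* Densities of the same type have the same $\mathcal L_n$, as noted in Section 3. For the converse, take $k=k_0+2$, $m=2^dm_0$ and $n_0=km+m_0$.

Let $\varphi_0$ be a bounded $\mathcal G$-invariant function of $k_0$ points. Apply Proposition 5 to
$$\varphi(y)=\varphi_0(y_1,\dots,y_{k_0})\,\min\{1,V(y_{k-1},y_k)\}^{n-k}.$$
Then
$$\varphi(N(y))\,V(y)^{n-k}=\varphi_0(y_1,\dots,y_{k_0})\,V(y_{k-1},y_k)^{n-k},$$
so the integral (2) factorises. It equals $c_f\,\mathbb E\varphi_0(Y_1,\dots,Y_{k_0})$, where the $Y_i$ are independent with density $f^m/\int f^m$, and $0<c_f<\infty$.

The choice $\varphi_0=1$ gives $c_f=c_g$. By Proposition 6, the normalised powers $f^m$ and $g^m$ have the same type. Taking $m$-th roots, so do $f$ and $g$. ∎

### A.6 Proofs of Theorem 2 and the corollaries

*Theorem 2(a) and (b).* Let $S$ be an orthogonal map of order $r>n$. For (a), take a plane rotation; for (b), take the given element of $\mathcal P$.

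Choose a smooth $\beta\ge0$ with maximum $1/2$, supported in a ball whose $r$ images under the powers of $S$ are disjoint. With $f_*$ the standard Gaussian density, put
$$f_\vartheta(x)=f_*(x)\Bigl(1+\sum_{j=0}^{r-1}\cos(\vartheta+2\pi j/r)\,\beta(S^jx)\Bigr).$$
These are densities in $\mathcal E_2$, and $f_\vartheta\circ S=f_{\vartheta-2\pi/r}$.

The product $\prod_{i\le n}f_\vartheta(x_i)$ is a trigonometric polynomial in $\vartheta$ of degree less than $r$. Its average over the powers of $S$ is therefore independent of $\vartheta$. So is the law of every $S$-invariant statistic.

An affine map taking $f_0$ to $f_{\pi/r}$ must preserve $f_*$, since both densities equal $f_*$ outside a compact set. It must then preserve the maximum of the ratio to $f_*$. But the two maxima are $3/2$ and $1+\frac12\cos(\pi/r)$.

*Theorem 2(c).* Take a nonzero, nonnegative, even Gevrey function of order $1/\gamma$, supported in $[-\frac12,\frac12]$. Let $h_*$ be the square of its Fourier transform, normalised to be a density. Then $h_*(0)>0$, the spectrum of $h_*$ lies in $[-1,1]$, and each of its derivatives is $O(e^{-c|t|^\gamma})$. Put
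$$f_*(x)=\prod_ah_*(x_a),\qquad f_\vartheta(x)=f_*(x)\bigl(1+\cos((n+2)x_1+\vartheta)\bigr).$$
These are densities in $\mathcal E_\gamma$.

The function $b\mapsto\prod_{i\le n}f_*(x_i+b)$ has spectrum in $[-n,n]^d$. So in the expansion of $\int\prod_if_\vartheta(x_i+b)\,db$, only the terms of zero net frequency survive, and they do not depend on $\vartheta$. The same then holds for the law of every translation-invariant statistic.

Near zero, $\hat f_\vartheta=\hat f_*$. Thus $f_0$ and $f_\pi$ are centred and have the same scalar covariance, and any affine map between them is orthogonal and linear. This is impossible, because $f_0(0)>0=f_\pi(0)$. ∎

*Corollary 7.* On 19 of the coordinates, take cycles of lengths 3, 5 and 7, and a 4-cycle with one sign change. This element of $\mathcal P$ has order $3\cdot5\cdot7\cdot8=840$. The pTopoFL descriptor is $\mathcal P$-invariant and depends on at most 400 records, chosen independently of their values. Apply Theorem 2(b) with $n=839$. ∎

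*Corollary 8.* Replacing a record changes at most one subsample. The $\ell_1$-sensitivity is thus at most $M/b_k$, and the Laplace mechanism gives the privacy claim.

The releases converge in probability to $(\mathcal L_n(f_k)(A_j))_{j\le M}$. By Theorem 1, for large $M$ two such limits agree exactly when the types agree. With probability tending to one, every within-type distance is then smaller than every between-type distance. On that event, average linkage merges each type completely before joining different types. ∎
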